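\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sa}{\mathcal{S}_\alpha}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bnon}{\beta_{\mathrm{non}}}
\newcommand{\bad}{\beta_{\mathrm{ad}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Sampling of Band-Limited H\"older Spectral Densities\\
for Nonstationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular Fourier features approximate a harmonizable kernel from the values of its spectral density at all pairs of grid frequencies. For a general smooth integrand, a grid has the best possible deterministic order of convergence. Spectral densities are positive semi-definite, and we show that this makes every such grid suboptimal. Consider band-limited $\alpha$-H\"older densities for $d$-dimensional inputs, and put $a=\alpha/d$. With $n$ exact evaluations, the smallest worst-case uniform kernel error has order $n^{-a/2}$ on product grids, $n^{-a(a+1)/(2a+1)}$ when arbitrary frequency pairs are fixed in advance, and $n^{-a(a+2)/(2a+2)}$ when they are chosen adaptively and deterministically. These rates are attained by positive semi-definite approximations of rank $o(\sqrt n)$, and they cannot be improved even for the variance at the origin. For randomized methods, whose output need not be positive semi-definite, the root-mean-square error at the worst pair of locations in $\R^d$ has optimal order $n^{-a(a+1)/(2a+1)-1/2}$. For Lipschitz densities and one-dimensional inputs, the four exponents are $1/2$, $2/3$, $3/4$ and $7/6$. All upper and lower bounds match up to constants depending on $d$ and $\alpha$. We count evaluations of the density, not arithmetic operations.
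\end{abstract}

\section{Introduction}
Harmonizable Gaussian processes (GPs) model nonstationary data through correlations between frequencies. Their spectral density $s(\omega,\omega')$ therefore has two frequency arguments, and their kernel is an integral in twice the input dimension. Unless this integral has a closed form, it must be approximated from values of $s$.

\citet{jawaid} do so with regular Fourier features. They evaluate $s$ at all pairs of nodes of a frequency grid and factor the resulting matrix. For one-dimensional inputs and a band-limited Lipschitz density, their error bound has order $n^{-1/2}$ on bounded sets, where $n$ is the number of evaluations. They identify the size of the spectral matrix as the obstacle in higher dimensions and suggest placing the nodes adaptively.

Classical theory leaves little hope of an improvement. No deterministic rule, adaptive or not, integrates all Lipschitz functions of two variables at a better order than $n^{-1/2}$ \citep{bakhvalov}. However, the functions that force this bound are not positive semi-definite, so they are not spectral densities.

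We determine how much can be gained on actual spectral densities. Moving the nodes does not improve the worst-case order. Selecting individual \emph{pairs} of frequencies does, and selecting them adaptively improves it again.

Our contributions, for band-limited H\"older densities of any order and in any fixed dimension, are:
\begin{itemize}
\item We find the exact order of the smallest kernel error from $n$ evaluations for product, nonadaptive, adaptive and randomized methods (Theorem~\ref{thm:main}). The last three orders are polynomially better than the optimal orders without positivity. The deterministic methods return positive semi-definite low-rank kernels.
\item We construct densities that couple a coarse and a fine frequency scale and show that these orders cannot be improved (Section~\ref{sec:hard}). Two scales are needed in our argument, and their ratio explains the exponents.
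\end{itemize}

\section{Background}
After rescaling the cutoff frequency, let $\Omega=[-1,1]^d$ be the frequency band. A continuous function $s\colon\Omega^2\to\mathbb C$ is positive semi-definite (PSD) if every matrix $[s(\omega_i,\omega_j)]_{ij}$ is. It is then the spectral density of a harmonizable GP with kernel
\begin{align}\label{eq:kernel}
k_s(x,x')=\iint_{\Omega^2}\exp\bigl(\ii(\omega\cdot x-\omega'\cdot x')\bigr)\,s(\omega,\omega')\dd\omega\dd\omega',\qquad x,x'\in\R^d.
\end{align}
We use the notation $k_u$ for any $u\in L^2(\Omega^2)$ and identify $u$ with its integral operator on $L^2(\Omega)$. Each exponential has norm $2^{d/2}$ in $L^2(\Omega)$, so
\begin{align}\label{eq:op}
\sup_{x,x'\in\R^d}|k_u(x,x')|\le 2^d\|u\|_{\op}.
\end{align}

Write $\alpha=r+\gamma$ with an integer $r\ge0$ and $0<\gamma\le1$. The norm $\|f\|_\alpha$ is the maximum of the sup norms of the partial derivatives of order at most $r$ and the $\gamma$-H\"older constants of those of order $r$. Thus $\alpha=1$ means Lipschitz. We study the class
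\begin{align*}
\Sa=\{s\colon\Omega^2\to\mathbb C\;:\; s\text{ is PSD and }\|s\|_\alpha\le1\},\qquad a\coloneqq\alpha/d.
\end{align*}
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\alpha$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\mathrm F}$ the Frobenius norm, and $\dag$ the conjugate transpose.

\begin{table}[ht]
\centering
\caption{Exponents $\beta$ of the smallest error $n^{-\beta}$, in the sense of \eqref{eq:error}. The column without positivity is classical \citep{bakhvalov,novak88}. The column for spectral densities is Theorem~\ref{thm:main}.}
\label{tab:rates}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Without positivity & Spectral densities & Case $d=\alpha=1$\\
\midrule
Product grid & $a/2$ & $a/2$ & $1/2$\\
Nonadaptive & $a/2$ & $a(a+1)/(2a+1)$ & $2/3$\\
Adaptive & $a/2$ & $a(a+2)/(2a+2)$ & $3/4$\\
Randomized & $a/2+1/2$ & $a(a+1)/(2a+1)+1/2$ & $7/6$\\
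\bottomrule
\end{tabular}
\end{table}

\subsection{Regular Fourier Features}
For $d=1$ and nodes $\omega_i=i\Delta\omega$ with $\Delta\omega=1/m$, the approximation of \citet{jawaid} is
\begin{align*}
\hat k(x,x')=\sum_{i,j=-m}^{m-1}\exp\bigl(\ii(\omega_ix-\omega_jx')\bigr)\,s(\omega_i,\omega_j)\,\Delta\omega^2 .
\end{align*}
It uses $n=4m^2$ values of $s$ and is PSD of rank at most $\sqrt n$. Their Theorem~2 controls its error through the modulus of continuity of $s$. For a band-limited $\alpha$-H\"older density with $\alpha\le1$, it gives $\mathcal O(n^{-\alpha/2})$ on bounded sets.

\subsection{Related Work}
The optimal rates for integration over a H\"older ball are due to \citet{bakhvalov}; see also \citet{novak88}. We use his method of disjoint bumps and the classical use of an approximation as a control variate. On convex symmetric classes, adaptivity does not improve the deterministic order for a linear problem. On nonsymmetric convex classes it sometimes does; \citet{krieg} review the known examples. The class $\Sa$ is convex and nonsymmetric, and Theorem~\ref{thm:main} shows that adaptivity helps on it even for plain integration. Kernel quadrature \citep{bach} addresses a different problem, in which a known PSD kernel defines the space of integrands.

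The closest work concerns matrices. \citet{bhatt} approximate every $m\times m$ PSD matrix with entries bounded by one to spectral error $\varepsilon m$, by reading $\mathcal O(m/\varepsilon^2)$ entries along an expander. They also prove a lower bound of order $m/\varepsilon$ for adaptive deterministic algorithms. Randomized Nystr\"om methods attain the latter order up to a logarithm \citep{musco}. We use the expander method as a component. Applied directly to one grid matrix, it gives the bound $m^{-a}+\sqrt{m/n}$, which is at best of order $n^{-a/(2a+1)}$. Our nonadaptive exponent is larger by the factor $a+1$.

For continuous PSD functions, \citet{jeong} show that $m$ steps of completely pivoted Cholesky approximate a Lipschitz kernel with uniform error $\mathcal O(m^{-1/d})$. This reads at least the $m\times m$ pivot matrix, so for \eqref{eq:kernel} the guarantee is of grid order. Finally, it is classical that positivity speeds up the eigenvalue decay of H\"older kernels \citep{kuhn}. We use this fact to bound the rank.

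\section{Sparse Spectral Sampling}
A \emph{method} evaluates $s$ at no more than $n$ points of $\Omega^2$ and returns a function $\hat k$ on $\R^d\times\R^d$. We distinguish four types, of which the first three are deterministic.
\begin{itemize}
\item A \emph{product} method chooses at most $\sqrt n$ nodes in $\Omega$, possibly adaptively, and evaluates $s$ only at pairs of these nodes.
\item A \emph{nonadaptive} method fixes arbitrary points of $\Omega^2$ in advance.
\item An \emph{adaptive} method may choose each point using the earlier values.
\item A \emph{randomized} method is an adaptive method that also has a random seed. Its points and its output are defined for all possible answers, and are jointly measurable in the seed, the answers and $(x,x')$.
\end{itemize}
The error of a method is
\begin{align}\label{eq:error}
\sup_{s\in\Sa}\ \sup_{x,x'\in\R^d}\bigl(\E|\hat k(x,x')-k_s(x,x')|^2\bigr)^{1/2}.
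\end{align}
For a deterministic method this is the worst-case uniform error. We denote the infimum over each type by $e_n^{\mathrm{prod}}$, $e_n^{\mathrm{non}}$, $e_n^{\mathrm{ad}}$ and $e_n^{\mathrm{ran}}$.

\subsection{Multilevel Kernel Approximation}\label{sec:construction}
For $j\ge0$, divide $\Omega$ into $2^{jd}$ congruent cubes, assigning boundaries so that the partitions are nested. Let $P_j$ be piecewise interpolation by polynomials of degree at most $r$ in each coordinate, using the same tensor pattern of $(r+1)^d$ interior nodes in every cube. Level $j$ has $m_j=(r+1)^d2^{jd}$ nodes $\xi_{j,i}$, with Lagrange functions $\psi_{j,i}$. Set $P_{-1}=0$ and define
\begin{align*}
\lambda_{j,i}(f)=(f-P_{j-1}f)(\xi_{j,i}),\qquad [S^{jl}]_{it}=(\lambda_{j,i}\otimes\lambda_{l,t})s .
\end{align*}
Each entry of $S^{jl}$ costs at most $C$ evaluations. Let $\Psi_j\colon\mathbb C^{m_j}\to L^2(\Omega)$ map $y$ to $\sum_iy_i\psi_{j,i}$.

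\begin{lemma}\label{lem:levels}
Let $s\in\Sa$, $L\ge0$ and $s_L=(P_L\otimes P_L)s$. Then
\begin{align*}
s_L=\sum_{j,l=0}^L\Psi_jS^{jl}\Psi_l^\dag,\qquad \|s-s_L\|_\infty\le Cm_L^{-a},\qquad \|\Psi_j\|_{\op}\le Cm_j^{-1/2}.
\end{align*}
Moreover, there are matrices $V_0,\dots,V_L$ such that $S^{jl}=V_j^\dag V_l$ and every column of $V_j$ has norm at most $Cm_j^{-a/2}$.
\end{lemma}

Positivity thus makes every block a matrix of inner products of short vectors. Such a block can be approximated from few entries.

\begin{lemma}\label{lem:block}
Let $U$ and $V$ have $p$ and $q$ columns of norm at most one, where $p$ divides $q$. Suppose that the inner product of any two of these $p+q$ columns can be queried. Let $M=U^\dag V$, and let $D\ge1$ be an integer.
\begin{enumerate}
\item[(i)] At most $CqD$ queries at fixed positions determine $\hat M$ with $\|M-\hat M\|\le C\sqrt{pq}\,D^{-1/2}$.
\item[(ii)] At most $CqD$ deterministic adaptive queries determine $\hat M$ with $\|M-\hat M\|\le C\sqrt{pq}\,D^{-1}$ and $\|M-\hat M\|_{\mathrm F}\le C\sqrt{pq}\,D^{-1/2}$.
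\end{enumerate}
\end{lemma}

This lemma is a tool, and we do not count it among our contributions. Part~(i) is a rectangular form of the expander argument of \citet{bhatt}. Part~(ii) is a Nystr\"om approximation whose columns are selected by the lower barrier of \citet{bss} within the merge-and-reduce scheme \citep{chazelle}.

Our methods read the small blocks completely and apply Lemma~\ref{lem:block} to the others. Let $\theta\in\{1/2,1\}$ be the power of $D^{-1}$ in the estimate to be used. Fix a finest level $L$ and put
\begin{align}\label{eq:budget}
Q=m_L,\qquad N=Q^{(2a+2\theta)/(a+2\theta)},\qquad N_l=N\,(m_l/Q)^{\theta/(a+2\theta)} .
\end{align}
For $j\le l\le L$, let $z=m_jm_l/N_l$. If $z\le1$, set $\hat S^{jl}=S^{jl}$. Otherwise, rescale $V_j$ and $V_l$ by the bounds of Lemma~\ref{lem:levels} and obtain $\hat S^{jl}$ from Lemma~\ref{lem:block} with
\begin{align}\label{eq:degree}
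D=\lceil z^{-a/4}N_l/m_l\rceil .
\end{align}
For $j<l$, set $\hat S^{lj}=(\hat S^{jl})^\dag$. Let $\hat s$ be the Hermitian part of $\sum_{j,l}\Psi_j\hat S^{jl}\Psi_l^\dag$.

The deterministic methods keep the eigenpairs $(\hat\mu_i,f_i)$ of $\hat s$ above a positive threshold and return
\begin{align}\label{eq:features}
\hat k(x,x')=\sum_i\varphi_i(x)\overline{\varphi_i(x')},\qquad \varphi_i(x)=\sqrt{\hat\mu_i}\int_\Omega\exp(\ii\omega\cdot x)f_i(\omega)\dd\omega .
\end{align}
For $\alpha\le1$, each $f_i$ is constant on the cubes of level $L$. The $\varphi_i$ are then regular Fourier features multiplied by a common product of sinc functions. The randomized method instead uses $\hat s$ as a control variate.

\subsection{Approximation Error}
The following theorem shows that these methods are optimal in order. The two lemmas and the upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendices~\ref{app:det} and~\ref{app:ran}.

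\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\alpha>0$, and put
\begin{align*}
a=\frac\alpha d,\qquad \bnon=\frac{a(a+1)}{2a+1},\qquad \bad=\frac{a(a+2)}{2a+2}.
\end{align*}
For the class $\Sa$, the error \eqref{eq:error} and all $n\ge1$, the following hold.
\begin{enumerate}
\item[(i)] \emph{Deterministic methods.}
\begin{align*}
e_n^{\mathrm{prod}}\asymp n^{-a/2},\qquad e_n^{\mathrm{non}}\asymp n^{-\bnon},\qquad e_n^{\mathrm{ad}}\asymp n^{-\bad}.
\end{align*}
The lower bounds hold even if only the number $k_s(0,0)$ is to be approximated.
\item[(ii)] \emph{Positivity and rank.} Each rate $n^{-\beta}$ in (i) is attained by a method of the corresponding type whose output is a PSD kernel of rank at most $Cn^{\beta/(1+a)}=o(\sqrt n)$.
\item[(iii)] \emph{Randomized methods.} $e_n^{\mathrm{ran}}\asymp n^{-\bnon-1/2}$. The rate is attained by an unbiased estimator, which need not be PSD.
\end{enumerate}
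All lower bounds remain valid for densities that are real, infinitely differentiable, even in each of $\omega$ and $\omega'$, and supported in the interior of $\Omega^2$.
\end{theorem}

\paragraph{Dependence on the Dimension}
To guarantee error $\varepsilon$, product, nonadaptive and adaptive methods need, respectively, on the order of
\begin{align}\label{eq:counts}
\varepsilon^{-1/a}\varepsilon^{-1/a},\qquad \varepsilon^{-1/a}\varepsilon^{-1/(a+1)},\qquad \varepsilon^{-1/a}\varepsilon^{-1/(a+2)}
\end{align}
evaluations. The exponent $2d/\alpha$ of the grid drops below $d/\alpha+1$ without adaptivity and below $d/\alpha+1/2$ with it. The second frequency argument therefore adds only a bounded amount to the exponent. No deterministic method removes the remaining term $d/\alpha$.

\paragraph{Assumptions and Limitations}
The values of $s$ are exact, and the band and the smoothness bound are known. We make no claim about running time or about the growth of the constants with $d$. The hard densities depend on $n$, as is usual for minimax bounds. The randomized lower bound uses the supremum over all locations in \eqref{eq:error}. For one prescribed pair of locations, or on a fixed bounded domain, we prove only the upper bound in~(iii).

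\section{Hard Spectral Densities}\label{sec:hard}
The classical lower bound adds a bump wherever the method has not looked. This destroys positivity. We instead hide spectral mass in the correlation between $p$ wide bumps and $q\ge p$ narrow ones. Smoothness allows the wide bumps a much larger variance, which leaves room to restore positivity.

\paragraph{Two-Scale Densities}
Fix a nonnegative, nonzero $b\in C_c^\infty((0,1)^d)$ and put $h_m=1/(2\lceil m^{1/d}\rceil)$. Choose $p$ \emph{coarse} cells of the lattice $h_p\mathbb Z^d$ in $[0,\frac12]^d$ and $q$ \emph{fine} cells of the lattice $h_q\mathbb Z^d$ in $[\frac12,1]^d$. For a cell $u$ with side $h$ and lower corner $h\kappa_u$, where $\kappa_u\in\mathbb Z^d$, let
\begin{align*}
b_u(\omega)=b(\omega/h-\kappa_u)+b(-\omega/h-\kappa_u).
\end{align*}
A real PSD matrix $G$ indexed by the cells is \emph{admissible} if its coarse--coarse entries are at most $p^{-a}$ in modulus and all its other entries are at most $\eta\coloneqq q^{-a}$ in modulus.

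\begin{lemma}\label{lem:bumps}
There is $c_0=c_0(d,\alpha)>0$ such that, for all $p\le q$ and every admissible $G$,
\begin{align*}
s_G(\omega,\omega')=c_0\sum_{u,v}G_{uv}\,b_u(\omega)b_v(\omega')
\end{align*}
belongs to $\Sa$. Each value of $s_G$ is zero or a known multiple of a single entry of $G$. Moreover, $k_{s_G}(0,0)=c_0\sum_{u,v}G_{uv}w_uw_v$, where $w_u\asymp1/p$ for coarse $u$ and $w_u\asymp1/q$ for fine $u$.
\end{lemma}

These densities have all the properties listed at the end of Theorem~\ref{thm:main}. In particular, they define real-valued GPs, and for $d=1$ they satisfy the hypotheses of \citet{jawaid}.

\paragraph{Hiding the Correlations}
For $X\in[-1,1]^{p\times q}$, define
\begin{align}\label{eq:G}
G(X)=\begin{pmatrix}p^{-a}I&\eta X\\ \eta X^\top&H\end{pmatrix},\qquad H=p^a\eta^2X^\top X .
\end{align}
This is the Gram matrix of the columns of $(p^{-a/2}I,\ p^{a/2}\eta X)$. The entries of $H$ are at most $p^{a+1}\eta^2$ in modulus, so $G(X)$ is admissible whenever $p^{a+1}\eta\le1$.

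If $X$ vanishes on the queried entries, a nonadaptive method cannot distinguish $G(X)$ from $G(-X)$. An adaptive method could learn about $X$ through $H$, so we must also cancel the entries of $H$ that it reads. This is possible when $p^{a+2}\eta\le1$. In both cases, the method needs on the order of $pq$ evaluations to reach an error below a small multiple of $\eta$. The largest permitted values of $p$ give exactly the last two counts in \eqref{eq:counts}. Against randomized methods we draw $X$ at random.

\section{Conclusion}
We determined the order of the number of spectral evaluations needed to approximate a harmonizable kernel with a band-limited H\"older density. For $\alpha\le1$, the rate of regular Fourier features is the best that any product grid can give, even with adaptive nodes. Sampling individual frequency pairs gives polynomially better rates while keeping a PSD approximation of lower rank. Two-scale densities show where this improvement ends.

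The optimal randomized rate for a single kernel value remains open, as do the rates under noisy evaluations.

\appendix

\section{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
The operators $P_j$ are local, are uniformly bounded in the sup norm, and reproduce polynomials of degree $r$. Comparing with a Taylor polynomial on each cube gives
\begin{align}\label{eq:interp}
\|f-P_jf\|_\infty\le Cm_j^{-a}\|f\|_\alpha .
\end{align}
The bound on $s-s_L$ follows from $I-P_L\otimes P_L=(I-P_L)\otimes I+P_L\otimes(I-P_L)$.

Since $P_jP_{j-1}=P_{j-1}$, we have $(P_j-P_{j-1})f=\sum_i\lambda_{j,i}(f)\psi_{j,i}$. Telescoping in both variables gives the expansion of $s_L$. The functions $\psi_{j,i}$ are uniformly bounded, each is supported on one cube of volume at most $C/m_j$, and each cube carries $(r+1)^d$ of them. This bounds $\|\Psi_j\|_{\op}$.

Each $\lambda_{j,i}$ is a real combination of at most $1+(r+1)^d$ point evaluations, and the moduli of its coefficients sum to at most $C$. Because $s$ is PSD, so is the block matrix $(S^{jl})_{j,l\le L}$. It therefore has a Gram factorization $S^{jl}=V_j^\dag V_l$. Column $i$ of $V_j$ has squared norm
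\begin{align*}
(\lambda_{j,i}\otimes\lambda_{j,i})s\le C\sup_{\omega'}|\lambda_{j,i}(s(\cdot,\omega'))|\le Cm_j^{-a}.
\end{align*}
The last step uses \eqref{eq:interp} for $j\ge1$ and $|s|\le1$ for $j=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
\emph{(i)} We may assume $D\ge3$. Let $J$ denote an all-ones matrix. By \citet{mss}, for every $p$ and every $D\ge3$ there is a sum $A$ of $D$ permutation matrices of size $p$ with $\|A-(D/p)J\|\le2\sqrt{D-1}$. Form $W$ by placing $q/p$ copies of $(p/D)A$ side by side. Then $W$ has at most $qD$ nonzero entries, and
\begin{align*}
\|J-W\|=\sqrt{q/p}\;\|J-(p/D)A\|\le2\sqrt{pq/D}.
\end{align*}
Take the entrywise product $\hat M=W\circ M$. Let $U_\nu$ and $V_\nu$ be the rows of $U$ and $V$, written as vectors. For unit vectors $y,y'$,
\begin{align*}
|y^\dag(M-\hat M)y'|=\Bigl|\sum_\nu(y\circ U_\nu)^\dag(J-W)(y'\circ V_\nu)\Bigr|\le\|J-W\|
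\end{align*}
by Cauchy--Schwarz, since $\sum_\nu\|y\circ U_\nu\|^2\le1$ and $\sum_\nu\|y'\circ V_\nu\|^2\le1$.

\emph{(ii)} For a list $\mathcal A$ of vectors, put $\Cov(\mathcal A)=|\mathcal A|^{-1}\sum_{v\in\mathcal A}vv^\dag$.

\emph{One selection step.} Let $\mathcal A$ consist of $m$ vectors of norm at most one, let $\tau\ge1$, and let $h\ge1$ be an integer. We claim that from the Gram matrix of $\mathcal A$ one can select a list $\mathcal A'$ of $h$ of its vectors, with repetitions allowed, such that
\begin{align}\label{eq:select}
\Cov(\mathcal A)\preceq(1+2/\tau)\bigl(\Cov(\mathcal A')+(\tau/h)I\bigr).
\end{align}
Put $K=m\Cov(\mathcal A)$, $\delta=1/(m+2m/\tau)$ and $\Phi(B)=\tr(KB^{-1})$. Starting from $B=\tau I$, we maintain $B\succ0$ and $\Phi(B)\le m/\tau$.

The eigenvalues $\sigma_i\ge0$ of $KB^{-1}$ satisfy $\delta\sigma_i\le1/(\tau+2)\le1/3$. Hence $B'=B-\delta K$ is positive definite, and $K(B')^{-1}$ has eigenvalues $\rho_i=\sigma_i/(1-\delta\sigma_i)\in[\sigma_i,2\sigma_i]$. It follows that
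\begin{align*}
\Phi(B')-\Phi(B)=\delta\sum_i\sigma_i\rho_i\le\delta\sum_i\rho_i^2 .
\end{align*}
By the Sherman--Morrison formula,
\begin{align*}
\Phi(B')-\Phi(B'+vv^\dag)=\frac{v^\dag(B')^{-1}K(B')^{-1}v}{1+v^\dag(B')^{-1}v}.
\end{align*}
Over $v\in\mathcal A$, the numerators sum to $\sum_i\rho_i^2$, and the denominators sum to $m+\Phi(B')\le1/\delta$. Some $v$ therefore has ratio at least $\delta\sum_i\rho_i^2$. Selecting it and replacing $B$ by $B'+vv^\dag$ preserves both conditions. After $h$ steps, $\tau I+h\Cov(\mathcal A')-h\delta K\succ0$, which gives \eqref{eq:select}. The ratios can be computed within the span of $\mathcal A$ and are invariant under isometries, so they depend only on the Gram matrix.

\emph{Repeated selection.} Round $D$ up to a power of two. Pad the columns of $V$ with zero vectors to a list $\mathcal A_0$ whose length $q'<2q$ is a power of two. Put $g_i=8\cdot4^iD$. While $|\mathcal A_i|\ge g_i$, split $\mathcal A_i$ into groups of size $g_i$ and apply \eqref{eq:select} to each, with $h=4^iD$ and $\tau=2^i$. Concatenate the results into $\mathcal A_{i+1}$. Then $|\mathcal A_{i+1}|=|\mathcal A_i|/8$, and averaging over the groups gives
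\begin{align*}
\Cov(\mathcal A_i)\preceq(1+2^{1-i})\bigl(\Cov(\mathcal A_{i+1})+2^{-i}D^{-1}I\bigr).
\end{align*}
At the first $i$ with $|\mathcal A_i|<g_i$, apply \eqref{eq:select} to the whole list with $h=D$ and $\tau=1$, and call the result $\mathcal A_*$.

Every round, including the last, uses at most $|\mathcal A_i|g_i=8q'D2^{-i}$ queries. The total is at most $16q'D$. Since $\prod_i(1+2^{1-i})$ and $\sum_i2^{-i}$ are finite,
\begin{align*}
\Cov(\mathcal A_0)\preceq C\bigl(\Cov(\mathcal A_*)+D^{-1}I\bigr).
\end{align*}

Select $D$ vectors for $U$ in the same way. Let $\Pi$ be the orthogonal projection onto the span of all $2D$ selected vectors. Multiplying the last inequality on both sides by $I-\Pi$ removes the term $\Cov(\mathcal A_*)$, so
\begin{align*}
\|(I-\Pi)V\|^2\le Cq/D,\qquad\text{and likewise}\qquad\|(I-\Pi)U\|^2\le Cp/D .
\end{align*}
The matrix $\hat M=U^\dag\Pi V$ is determined by the at most $2D(p+q)$ inner products that involve a selected vector. Both estimates now follow from $M-\hat M=((I-\Pi)U)^\dag(I-\Pi)V$ and $\|(I-\Pi)V\|_{\mathrm F}\le\sqrt q$.
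\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
It suffices to treat large $n$. For bounded $n$ we return zero, or a one-sample Monte Carlo estimate in~(iii).

\emph{Product methods.} Take the largest $L$ with $m_L^2\le n$, and set $\hat s=s_L$. This uses only pairs of nodes of level $L$, and Lemma~\ref{lem:levels} gives $\|s-\hat s\|_{\op}\le Cn^{-a/2}$.

\emph{Cost of the multilevel methods.} Use the parameters \eqref{eq:budget} and \eqref{eq:degree}. For fixed $l$, the values $z=m_jm_l/N_l$ form a geometric progression with ratio $2^d$. The blocks with $j\le l$ therefore cost at most
\begin{align*}
C\sum_{z\le1}zN_l+C\sum_{z>1}\bigl(z^{-a/4}N_l+m_l\bigr)\le C\bigl(N_l+(l+1)m_l\bigr)
\end{align*}
evaluations. Summing over $l$ gives $C(N+(L+1)Q)$. This is at most $CN$, because $N=Q^{1+a/(a+2\theta)}$.

\emph{Error of the multilevel methods.} We treat three cases at once:
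\begin{center}
\begin{tabular}{@{}lcl@{}}
\toprule
Block approximation & $\theta$ & Norm $\|\cdot\|_*$\\
\midrule
Lemma~\ref{lem:block}(i) & $1/2$ & operator norm\\
Lemma~\ref{lem:block}(ii) & $1$ & operator norm\\
Lemma~\ref{lem:block}(ii) & $1/2$ & $L^2(\Omega^2)$, that is, Hilbert--Schmidt norm\\
\bottomrule
\end{tabular}
\end{center}
Blocks with $z\le1$ are exact. For $z>1$, Lemmas~\ref{lem:levels} and~\ref{lem:block} give
\begin{align*}
\|\Psi_j(S^{jl}-\hat S^{jl})\Psi_l^\dag\|_*
&\le C(m_jm_l)^{-a/2}D^{-\theta}
\le C(zN_l)^{-a/2}z^{a\theta/4}(m_l/N_l)^\theta\\
&\le Cz^{-a/4}N_l^{-a/2-\theta}m_l^\theta
=Cz^{-a/4}(m_l/Q)^{\theta/2}Q^{-a}.
\end{align*}
The equality uses $N^{a/2+\theta}=Q^{a+\theta}$. The sum over $j$ and then the sum over $l$ are geometric. The adjoint blocks obey the same bounds, and taking the Hermitian part does not increase the error. Adding $\|s-s_L\|_*\le CQ^{-a}$ gives $\|s-\hat s\|_*\le CQ^{-a}$.

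Choose the largest $L$ for which the cost bound $CN$ is at most $n$. Then $N\asymp n$ and
\begin{align}\label{eq:rate}
\|s-\hat s\|_*\le Cn^{-a(a+2\theta)/(2a+2\theta)} .
\end{align}
The exponent is $\bnon$ for $\theta=1/2$ and $\bad$ for $\theta=1$. In the first case all evaluation points are fixed in advance. Together with \eqref{eq:op}, this proves the upper bounds in~(i).

\emph{Positivity and rank.} In each deterministic case, $\hat s$ is Hermitian and $\|s-\hat s\|_{\op}\le\varepsilon$ for a known $\varepsilon=Cn^{-\beta}$. Keep the eigenvalues of $\hat s$ that exceed $2\varepsilon$. The others lie in $[-\varepsilon,2\varepsilon]$, so the PSD kernel \eqref{eq:features} has uniform error at most $3\cdot2^d\varepsilon$. By Weyl's inequality, its rank is at most the number of eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $s$ that exceed $\varepsilon$.

For completeness we derive the known decay of these eigenvalues. Write $s(\omega,\omega')=\langle g(\omega),g(\omega')\rangle$ with a continuous Hilbert-space-valued function $g$. By \eqref{eq:interp},
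\begin{align*}
\|g(\omega)-P_jg(\omega)\|^2=\bigl((I-P_j)\otimes(I-P_j)\bigr)s\,(\omega,\omega)\le Cm_j^{-a}.
\end{align*}
The $\mu_i$ are the squared singular values of the operator $f\mapsto\int_\Omega fg$. Replacing $g$ by $P_jg$ gives an operator of rank at most $m_j$, at squared Hilbert--Schmidt distance at most $Cm_j^{-a}$. Hence $m_j\mu_{2m_j}\le\sum_{i>m_j}\mu_i\le Cm_j^{-a}$, and so $\mu_i\le Ci^{-1-a}$. The rank is therefore at most $C\varepsilon^{-1/(1+a)}$. Finally, $\beta/(1+a)\le a(a+2)/(2(a+1)^2)<1/2$. This proves~(ii).

\emph{Randomized methods.} Spend half the budget on the third case of \eqref{eq:rate}. The residual $u=s-\hat s$ then satisfies $\|u\|_{L^2}\le Cn^{-\bnon}$. Draw $n'=\lfloor n/2\rfloor$ independent uniform points $(\omega_i,\omega_i')$ in $\Omega^2$ and return
\begin{align*}
\hat k(x,x')=k_{\hat s}(x,x')+\frac{4^d}{n'}\sum_{i=1}^{n'}u(\omega_i,\omega_i')\exp\bigl(\ii(\omega_i\cdot x-\omega_i'\cdot x')\bigr).
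\end{align*}
At every $(x,x')$, this estimator is unbiased and has variance at most $4^d\|u\|_{L^2}^2/n'\le Cn^{-2\bnon-1}$.
\end{proof}

\section{Deterministic Lower Bounds}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:bumps}]
The function $s_G$ is PSD because $G$ is. Since $h_m^d\asymp1/m$, the norm $\|b_u\otimes b_v\|_\alpha$ is at most $Cp^a$ if both cells are coarse, and at most $Cq^a$ otherwise. Each term $G_{uv}b_u\otimes b_v$ thus has norm at most $C$. The terms have disjoint supports, so a value or derivative involves at most one of them, and a H\"older quotient involves at most two. This proves the first two claims for small $c_0$. The third holds with $w_u=\int b_u$.
\end{proof}

By the lemma, we may regard a method run on $s_G$ as querying at most $n$ entries of the symmetric matrix $G$. We identify the positions $(u,v)$ and $(v,u)$. If two admissible matrices give a deterministic method the same answers, its error on one of them is at least half the difference of their values $k_{s_G}(0,0)$.

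\paragraph{Choice of Scales}
For $\theta\in\{1/2,1\}$, let $p$ be the smallest positive even integer with $p^{2+2\theta/a}\ge8n$, and let $q=\lceil p^{1+2\theta/a}\rceil$. Then $p\le q$ and
\begin{align}\label{eq:scales}
8n\le pq\le Cn,\qquad p^{a+2\theta}\eta\le1,\qquad \eta=q^{-a}\asymp n^{-a(a+2\theta)/(2a+2\theta)} .
\end{align}
In particular, all matrices \eqref{eq:G} are admissible.

In a given run, call a fine index \emph{light} if at most $p/2$ queries involve it. Each query involves at most two indices, so at most $4n/p\le q/2$ fine indices are not light. Define the \emph{mask} $X\in\{0,1\}^{p\times q}$ of the run by setting $X_{it}=1$ exactly when $t$ is light and the position $(i,t)$ was not queried. Then
\begin{align}\label{eq:mask}
\sum_{i,t}X_{it}\ge pq/4 .
\end{align}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(i)]
\emph{Nonadaptive methods.} Take $\theta=1/2$, and let $X$ be the mask of the fixed queries. The matrices $G(X)$ and $G(-X)$ have the same diagonal blocks, and both vanish at every queried coarse--fine position. They therefore give the same answers. By Lemma~\ref{lem:bumps} and \eqref{eq:mask}, their values $k_{s_G}(0,0)$ differ by at least $c\eta\asymp n^{-\bnon}$.

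\emph{Adaptive methods.} Take $\theta=1$. Run the method on the admissible matrix
\begin{align*}
G_0=\diag(p^{-a}I,\ \eta I).
\end{align*}
Let $X$ be the mask of this run, and let $H$ be as in \eqref{eq:G}. Let $H^\circ$ be the symmetric matrix that agrees with $H$ on the diagonal and at the queried fine--fine positions, and is zero elsewhere.

A row of $H^\circ$ vanishes unless its index is light. A light row has at most $p/2+1\le p$ nonzero entries, each in $[0,p^{a+1}\eta^2]$. Bounding the norm by the largest row sum and using \eqref{eq:scales} gives
\begin{align*}
\|H^\circ\|\le p^{a+2}\eta^2\le\eta .
\end{align*}
Consequently,
\begin{align*}
G_1=G(X)+\diag(0,\ \eta I-H^\circ)
=G_0+\begin{pmatrix}0&\eta X\\ \eta X^\top&H-H^\circ\end{pmatrix}
\end{align*}
is PSD. It is admissible, because $H-H^\circ$ has zero diagonal and entries in $[0,\eta]$.

The matrix $G_1$ agrees with $G_0$ at every queried position. By induction over the queries, the method makes the same run on both. All entries of $G_1-G_0$ are nonnegative, so Lemma~\ref{lem:bumps} and \eqref{eq:mask} give
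\begin{align*}
k_{s_{G_1}}(0,0)-k_{s_{G_0}}(0,0)\ge c\eta\asymp n^{-\bad}.
\end{align*}

\emph{Product methods.} Here we take $p=1$ and $q=2\lceil\sqrt n\rceil$ instead. Run the method on $s=0$. At least $q/2$ fine bumps vanish at all of its nodes. Let $y\in\{0,1\}^q$ indicate these bumps. The admissible matrix $G=\diag(0,\ q^{-a}yy^\top)$ gives the same answers as zero, and $k_{s_G}(0,0)\ge cq^{-a}\asymp n^{-a/2}$.
\end{proof}

\section{The Randomized Lower Bound}\label{app:ran}
We use the average-case argument of \citet{bakhvalov}, with Gaussian measures as in \citet{heinrich}. The entries of $H$ are quadratic in $X$, so we apply it to one column at a time.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(iii)]
Take the scales \eqref{eq:scales} with $\theta=1/2$. Let $X$ be uniform on $[-1,1]^{p\times q}$, with columns $X_t$. Obtain $G$ from $G(X)$ by raising every fine diagonal entry to $\eta$. Then $G$ is admissible. When all columns except $X_t$ are fixed, an entry of $G$ is linear in $X_t$ if exactly one of its indices is $t$, and is constant otherwise.

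\emph{Step 1: $X$ cannot be recovered.} We show that every estimate $\hat X$ computed by a randomized method from $n$ entry queries satisfies
\begin{align}\label{eq:recover}
\E\|X-\hat X\|_{\mathrm F}^2\ge c\,pq .
\end{align}
Fix the seed, an index $t$, and all columns other than $X_t$. Put $\delta=1/50$. Let $\mathcal B\subset[-1,1]^p$ be the set of values of $X_t$ for which $t$ is light and $\|X_t-\hat X_t\|\le\delta\sqrt p$.

To bound the Gaussian measure of $\mathcal B$, answer the queries by the same formulas with a standard Gaussian vector $Z$ in place of $X_t$. Stop the method if it attempts more than $p/2$ queries involving $t$. It then makes at most $p/2$ adaptively chosen linear measurements of $Z$. By induction on the measurements, conditionally on the answers, the component of $Z$ orthogonal to the measurement vectors is still standard Gaussian. This component has dimension at least $p/2$, and $\hat X_t$ is determined by the answers if the method was not stopped. With $Z'$ standard Gaussian in $\R^{p/2}$, it follows that
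\begin{align*}
\mathbb P(Z\in\mathcal B)\le\sup_y\mathbb P\bigl(\|Z'-y\|\le\delta\sqrt p\bigr)
\le\ee^{p/2}\sup_y\E\exp\Bigl(-\frac{\|Z'-y\|^2}{2\delta^2}\Bigr)\le(\ee\delta)^{p/2}.
\end{align*}
The last step bounds the density of $Z'$ by $(2\pi)^{-p/4}$.

On $[-1,1]^p$, the uniform density is at most $(\pi\ee/2)^{p/2}$ times the Gaussian density. Hence
\begin{align*}
\mathbb P(X_t\in\mathcal B)\le(\pi\ee^2\delta/2)^{p/2}\le1/4 .
\end{align*}
Average over the seed and the other columns, and sum over $t$. The expected number of light columns with error at most $\delta\sqrt p$ is at most $q/4$. Every run has at least $q/2$ light columns. On average, at least $q/4$ columns therefore have error above $\delta\sqrt p$, which proves \eqref{eq:recover}.

\emph{Step 2: an accurate kernel recovers $X$.} Let a method have error $\varepsilon<\infty$ in \eqref{eq:error}. Choose $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi b=1$, and write $\chi(\omega)=\int\exp(\ii\omega\cdot y)\zeta(y)\dd y$ with a Schwartz function $\zeta$. For a coarse cell $i$, a fine cell $t$ and a function $k$, define
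\begin{align*}
T_{it}(k)=\iint k(y/h_p,-y'/h_q)\,\zeta(y)\zeta(y')\exp\bigl(-\ii(\kappa_i\cdot y+\kappa_t\cdot y')\bigr)\dd y\dd y' .
\end{align*}
By \eqref{eq:kernel} and Fubini's theorem,
\begin{align*}
T_{it}(k_{s_G})=\iint s_G(\omega,\omega')\,\chi(\omega/h_p-\kappa_i)\,\chi(\omega'/h_q-\kappa_t)\dd\omega\dd\omega'
=c_0h_p^dh_q^d\,\eta X_{it}.
\end{align*}
Define the estimate $\hat X_{it}=\operatorname{Re}T_{it}(\hat k)/(c_0h_p^dh_q^d\eta)$, and set it to zero if the integral does not converge absolutely.

For $v=(y,y')\in\R^{2d}$, put $R(v)=(\hat k-k_{s_G})(y/h_p,-y'/h_q)$ and $w(v)=\zeta(y)\zeta(y')$. Then $\E\int|R|^2|w|\le C\varepsilon^2$, so the integrals converge almost surely. The pairs $(\kappa_i,\kappa_t)$ are distinct points of $\mathbb Z^{2d}$. Bessel's inequality for the periodization of $Rw$, followed by Cauchy--Schwarz, gives
\begin{align*}
\sum_{i,t}|T_{it}(\hat k-k_{s_G})|^2
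\le(2\pi)^{2d}\int_{[0,2\pi]^{2d}}\Bigl|\sum_{\nu\in\mathbb Z^{2d}}(Rw)(v+2\pi\nu)\Bigr|^2\dd v
\le C\int_{\R^{2d}}|R|^2|w| .
\end{align*}
Here we used that $\sum_\nu|w(v+2\pi\nu)|$ is bounded in $v$. Take expectations over $X$ and the seed. Since $h_p^dh_q^d\asymp1/(pq)$, the bounds \eqref{eq:recover} and \eqref{eq:scales} yield
\begin{align*}
\varepsilon^2\ge c\,\frac{\eta^2}{(pq)^2}\,\E\|X-\hat X\|_{\mathrm F}^2\ge c\,\frac{\eta^2}{pq}\ge c\,n^{-2\bnon-1}.
\end{align*}
This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
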